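# Hybrid Steepest Descent Selection of Generalized Nash Equilibrium without a Bounding Ball: Unbounded Fixed Point Sets and Exact Stepsize Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuo, Kume, and Yamada select a variational generalized Nash equilibrium by a second noncooperative game, which they solve by the hybrid steepest descent method. Their convergence theorem requires all lower-level equilibria and multipliers to lie in a ball of known radius, and their algorithm projects onto this ball. We show that the ball can be deleted and that the equilibria and multipliers may form an unbounded set. Under a standard qualification condition, only the set of selected equilibria has to be bounded. Vanishing nonsummable stepsizes $(\lambda_n)$ guarantee convergence on all such problems if and only if $\liminf_n\sum_{k\le n}\lambda_k^2/\log\sum_{k\le n}\lambda_k=0$, and normalizing the step removes even this condition. For a semialgebraic lower-level game and $\lambda_n=1/n$, the whole primal-dual sequence converges to a single solution with no boundedness assumption. Weighted averages of the iterates need no paramonotonicity. A counterexample shows that the qualification condition cannot be weakened to the subdifferential sum rule.

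## 1 Introduction

The equilibrium of Nash [18] describes the outcomes of a game from which no player gains by deviating alone. Rosen [22] extended its theory to players who share a convex constraint. Among the resulting generalized Nash equilibria, those that solve a single variational inequality [14] are the usual target of algorithms. They are the starting point of this paper.

**Problem 1.1 (Lower-level variational Generalized Nash Equilibrium Problem (v-GNEP)).** Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$ and $\mathcal G$ be finite-dimensional real Hilbert spaces. Suppose that:

- (a) $L:\mathcal H\to\mathcal G$ is linear, $C=C_1\times\dots\times C_m\subset\mathcal H$ and $D\subset\mathcal G$ are closed and convex, and $\mathfrak C:=C\cap L^{-1}(D)\ne\varnothing$;
- (b) the cost $f_i:\mathcal H\to\mathbb R$ of player $i$ is convex and differentiable in $x_i$.

With $G:=(\nabla_1f_1,\dots,\nabla_mf_m)$, find a point of
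$$\mathcal V:=\{x\in\mathfrak C\mid(\forall y\in\mathfrak C)\ \langle G(x),y-x\rangle\ge0\}.$$

The set $\mathcal V$ is often infinite. A point of it can be selected by minimizing one convex function [5], but the players must then agree on that function. Matsuo, Kume, and Yamada [17] instead let each player bring a criterion of their own.

**Problem 1.2 (Upper-level v-GNEP [17]).** Let $f_i^{\mathrm u}:\mathcal H\to\mathbb R$ be convex and differentiable in $x_i$. With $F:=(\nabla_1f_1^{\mathrm u},\dots,\nabla_mf_m^{\mathrm u})$, find a point of
$$\mathcal V^{\mathrm u}:=\{x\in\mathcal V\mid(\forall y\in\mathcal V)\ \langle F(x),y-x\rangle\ge0\}.$$

In [17], the pairs of a lower-level equilibrium and a multiplier are written as the fixed points of a forward-backward-forward operator $T$. The hybrid steepest descent method is then applied to $T$ and a paramonotone $F$. Boundedness of the resulting sequence is left unresolved there. The main theorem [17, Thm. 3.6] avoids the issue by assuming that $\operatorname{Fix}(T)$ lies in a known ball and by projecting onto that ball.

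This assumption fails when $\mathcal V$ is unbounded. It also fails, even for compact $C$, when a shared equality is redundant or is written as two inequalities. When it does hold, someone has to know a bound on every multiplier in advance. Two questions arise: when does the method converge without the ball, and which boundedness assumptions does it need?

Earlier results do not settle these questions. The theory of the method for paramonotone operators assumes a bounded fixed point set [19], and for quasi-nonexpansive $T$ it also assumes bounded iterates [25]. Benenati, Ananduta, and Grammatico [5] prove boundedness for a convex selection function, compact strategy sets, Slater's condition, and square-summable stepsizes. Cabot [10] and Solodov [23] work with a bounded upper-level solution set, but both of their levels are minimization problems. For monotone operators at both levels, [12, 16] use bounded domains. The recent papers [7, 13], and [8] for a convex upper-level objective, obtain convergence on unbounded domains under a summability condition of Attouch–Czarnecki type [1]. That condition can fail for every choice of stepsizes, even in a semialgebraic two-player game (Example 3.8).

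In this paper we analyze the iteration of [17] with the ball deleted.

1. **Main result (Theorems 3.4 and 4.1).** The iterates approach $\mathcal V^{\mathrm u}$ if $\mathcal V^{\mathrm u}$ is bounded and Rockafellar's qualification condition holds. Both hypotheses follow from those of [17]. We determine exactly which stepsizes are admissible. After a normalization, all stepsizes allowed in [17] are admissible.
2. **Without paramonotonicity (Theorem 3.6).** Weighted averages approach a bounded $\mathcal V^{\mathrm u}$ when $F$ is merely monotone and only the sum rule holds.
3. **Without boundedness (Theorem 3.7).** Every instance admits stepsizes for which the iterates are bounded and, for paramonotone $F$, converge to a single solution. The choice $\lambda_n=1/n$ works for all semialgebraic lower-level games.

Like [17], and unlike [7, 8, 13], we work in finite dimension and give no rates.

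Section 2 recalls the algorithm and introduces the qualification condition. Section 3 contains the convergence theorems and an application to cycles. Section 4 treats their sharpness, and Section 5 concludes. The longer proofs are in the appendices.

**Notation.** For a nonempty closed convex set $S$, we write $\iota_S$, $N_S=\partial\iota_S$, $P_S$, $d(\cdot,S)$, and $\operatorname{ri}S$ for its indicator function, normal cone, projection, distance function, and relative interior. The conjugate of $\iota_S$ is $\iota_S^*$, and the polar of a cone $K$ is $K^\circ$. A monotone operator $F$ is *paramonotone* if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. It is *$\beta$-cocoercive*, with $\beta>0$, if $\langle F(x)-F(y),x-y\rangle\ge\beta\|F(x)-F(y)\|^2$ for all $x,y$. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is.

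## 2 Preliminaries

### 2.1 Forward-Backward-Forward Operator and Hybrid Steepest Descent Method

The following assumption is in force throughout. The standing assumption of [17] is this one together with paramonotonicity of $F$.

**Assumption 2.1.**

- (a) $N_{\mathfrak C}(x)=N_C(x)+L^*N_D(Lx)$ for every $x\in\mathfrak C$.
- (b) $G$ is monotone and $\kappa_G$-Lipschitzian, with $\kappa_G>0$.
- (c) $F$ is monotone and $\kappa$-Lipschitzian, with $\kappa>0$, and $\mathcal V^{\mathrm u}\ne\varnothing$.

On $\mathcal X:=\mathcal H\times\mathcal G$ define $Q(x,u):=x$, $\widetilde F(x,u):=(F(x),0)$, and
$$A(x,u):=(G(x)+L^*u,-Lx),\qquad B(x,u):=N_C(x)\times\partial\iota_D^*(u),\qquad M:=A+B.$$
Fix $\alpha\in(0,1)$ and $\gamma>0$ with $\sigma:=\gamma(\kappa_G+\|L\|)<1$. Put
$$T_{\mathrm{FB}}:=(\mathrm{Id}+\gamma B)^{-1}\circ(\mathrm{Id}-\gamma A),\qquad T:=(1-\alpha)\mathrm{Id}+\alpha\bigl[(\mathrm{Id}-\gamma A)\circ T_{\mathrm{FB}}+\gamma A\bigr].$$

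**Fact 2.2 (Fixed point expression [17, Sec. 3.1 and App. C], [3, Cor. 25.5]).** The operator $\gamma A$ is $\sigma$-Lipschitzian, $M$ is maximally monotone, and $T$ is continuous. Moreover,
$$Z:=\operatorname{Fix}(T)=\operatorname{zer}M=\{(x,u)\mid -G(x)-L^*u\in N_C(x),\ u\in N_D(Lx)\}$$
is closed and convex, and $Q(Z)=\mathcal V$. The set $\Omega:=\{z\in Z\mid Qz\in\mathcal V^{\mathrm u}\}$ is the solution set of the variational inequality for $\widetilde F$ over $Z$. It is nonempty, closed, and convex.

We study the iteration called the prototype algorithm in [17]. From any $\xi_1\in\mathcal X$, it generates $\xi_n=(x_n,u_n)$ by
$$\xi_{n+1}=T\xi_n-\lambda_n\widetilde F(T\xi_n).\tag{1}$$
We write $x_{n+1/2}:=QT\xi_n$. The stepsizes $\lambda_n\ge0$ are assumed to satisfy
$$\text{(H1)}\ \ \lambda_n\to0,\qquad\qquad\text{(H2)}\ \ \Lambda_n:=\textstyle\sum_{k\le n}\lambda_k\to\infty.$$

**Fact 2.3 (Known convergence [17, Thms. 3.5 and 3.6]).** Let $F$ be paramonotone and let $Z$ be bounded.

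- (i) If the sequence generated by (1) is bounded, then $d(x_n,\mathcal V^{\mathrm u})\to0$.
- (ii) If $Z\subset\overline B(0;r)$ and $T$ is replaced in (1) by $P_{\overline B(0;r)}\circ T$, then $d(x_n,\mathcal V^{\mathrm u})\to0$.

### 2.2 Qualification Condition Allowing Unbounded Multipliers

**Definition 2.4 (Rockafellar's condition, cf. [21, Thm. 23.8]).** Condition **(Q)** holds if $C\times D=S_1\cap S_2$ for a closed convex set $S_1$ and a polyhedron $S_2$ such that $(\hat x,L\hat x)\in(\operatorname{ri}S_1)\cap S_2$ for some $\hat x\in\mathcal H$.

**Remark 2.5 (On Condition (Q)).** Condition (Q) is the standard sufficient condition for Assumption 2.1(a). It holds in each of the following cases.

- (i) $L(\operatorname{ri}C)\cap\operatorname{ri}D\ne\varnothing$. Take $S_2=\mathcal X$.
- (ii) $D$ is polyhedral and meets $L(\operatorname{ri}C)$. Take $S_1=C\times\mathcal G$ and $S_2=\mathcal H\times D$.
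- (iii) $C$ and $D$ are polyhedral. Take $S_1=\mathcal X$.

**Lemma 2.6.** If $Z$ is bounded, then $\mathcal V^{\mathrm u}$ is bounded and (Q) holds.

*Proof.* We have $\mathcal V^{\mathrm u}\subset Q(Z)$. Suppose that $0\notin\operatorname{ri}(D-L(C))$. Then some $k\ne0$ satisfies $\langle k,y-Lx'\rangle\le0$ for all $(x',y)\in C\times D$. For $(x,u)\in Z$ this gives $k\in N_D(Lx)$ and $-L^*k\in N_C(x)$. Hence $(x,u+tk)\in Z$ for all $t\ge0$, a contradiction. Thus $0\in\operatorname{ri}(D-L(C))=\operatorname{ri}D-L(\operatorname{ri}C)$, and Remark 2.5(i) applies. ∎

## 3 Convergence Analysis and Application

### 3.1 Global Descent Inequality over Unbounded Fixed Point Set

For $z\in Z$ put $\Delta_z(\xi):=\|\xi-z\|^2-\|T\xi-z\|^2$. The next lemma is Tseng's estimate [24]. To prove that $T$ is quasi-nonexpansive, one discards the first term on the right of (2). We keep this term, because it controls the iteration far from $Z$.

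**Lemma 3.1.** Let $z\in Z$, $\xi\in\mathcal X$, $y:=T_{\mathrm{FB}}\xi$, $v:=(\xi-T\xi)/(\alpha\gamma)$, and $c:=\alpha(1-\sigma^2)$. Then $v\in My$, $\gamma\|v\|\le2\|\xi-y\|$, $\|T\xi-y\|\le\|\xi-y\|$, and
$$\Delta_z(\xi)\ge2\alpha\gamma\langle v,y-z\rangle+c\|\xi-y\|^2,\qquad\langle v,y-z\rangle\ge0.\tag{2}$$
In particular, $\Delta_z(\xi)\ge\frac c4\|\xi-T\xi\|^2$.

*Proof.* Put $r:=\xi-y$ and $e:=\gamma(A\xi-Ay)$, so that $\|e\|\le\sigma\|r\|$. The definitions give $\gamma v=r-e\in\gamma My$ and $T\xi-y=(1-\alpha)r+\alpha e$. This proves the first three claims. Next,
$$\Delta_z(\xi)-2\alpha\gamma\langle v,y-z\rangle=2\alpha\langle r-e,r\rangle-\alpha^2\|r-e\|^2\ge\alpha(\|r\|^2-\|e\|^2)\ge c\|r\|^2.$$
Finally, $\langle v,y-z\rangle\ge0$ because $0\in Mz$. ∎

The next proposition takes the place of compactness in the dual variable.

**Proposition 3.2 (Stability of possibly unbounded multipliers).** Assume (Q). Let $v_k\in My_k$, where $v_k\to0$ and $(Qy_k)$ is bounded. Then, along a subsequence, there are $\bar x\in\mathcal V$ and $\zeta_k\in Z$ such that $Q\zeta_k=\bar x$ and $y_k-\zeta_k\to0$.

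*Proof.* Given in Appendix B. ∎

For $\xi\in\mathcal X$ and $\lambda\ge0$, define
$$W(\xi,\lambda):=\Delta_z(\xi)+2\lambda\langle\widetilde F(T\xi),T\xi-z\rangle,\qquad\text{where } z:=P_\Omega\xi.$$

**Proposition 3.3 (Descent proportional to the distance).** Assume (Q), and let $F$ be paramonotone and $\mathcal V^{\mathrm u}$ bounded.

- (i) For every $\varepsilon>0$ there is $\eta>0$ such that $W(\xi,\lambda)\ge\eta\lambda\,d(\xi,\Omega)$ whenever $d(\xi,\Omega)\ge\varepsilon$ and $\lambda\in[0,\eta]$.
- (ii) If $Z$ is bounded, there are $R\ge1$ and $\eta>0$ such that $W(\xi,\lambda)\ge\eta\,d(\xi,\Omega)$ whenever $d(\xi,\Omega)\ge R$ and $\lambda\in[0,\eta]$.

*Proof.* Given in Appendix C. ∎

### 3.2 Convergence without Bounding Ball

With $\Sigma_n:=\sum_{k\le n}\lambda_k^2$, consider the conditions
$$\text{(H3)}\ \ \liminf_{n\to\infty}\frac{\Sigma_n}{\log\Lambda_n}=0,\qquad\qquad\text{(H3}'\text{)}\ \ \liminf_{n\to\infty}\frac{\Sigma_n}{\log n}=0.$$

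**Theorem 3.4 (Main theorem).** Under Assumption 2.1 and (Q), let $F$ be paramonotone and $\mathcal V^{\mathrm u}$ bounded. Let $(\lambda_n)$ satisfy (H1) and (H2), and let $\xi_1$ be arbitrary. Consider the property
$$d(\xi_n,\Omega)\to0,\quad\text{and hence}\quad d(x_n,\mathcal V^{\mathrm u})\to0.\tag{3}$$

- (i) The sequence generated by (1) satisfies (3) if and only if $\lambda_nF(x_{n+1/2})\to0$.
- (ii) It satisfies (3) in each of the following cases:
  - (a) (H3) holds;
  - (b) $Z$ is bounded and (H3′) holds;
  - (c) $F$ is cocoercive.
- (iii) With no further condition, (3) holds for the normalized iteration
$$\xi_{n+1}=T\xi_n-\frac{\lambda_n}{\max\{1,\|F(x_{n+1/2})\|\}}\,\widetilde F(T\xi_n).$$

*Proof.* Given in Appendix D. ∎

**Remark 3.5 (On Theorem 3.4).**

- (i) (Comparison with Fact 2.3). By Lemma 2.6, part (i) contains Fact 2.3(i). Part (iii) covers every problem and every stepsize sequence in Fact 2.3(ii). It needs no radius, and it allows unbounded $\mathcal V$ and unbounded multipliers.
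- (ii) (Stepsizes). Square summability implies (H3), and (H3) implies (H3′). The sequence $\lambda_n=(n\log(n+1))^{-1/2}$ satisfies (H3) but is not square summable. For $\lambda_n=n^{-p}$ with $0<p\le1$, each condition is equivalent to $p>1/2$. Theorem 4.1 shows that both conditions are exact.
- (iii) (Convex selection). A Lipschitzian gradient of a convex function is cocoercive [3, Cor. 18.17]. For a common upper-level cost, (H1) and (H2) therefore suffice.

For large $n$ we have $\Lambda_n>0$, and we can form the running average
$$\bar x_n:=\Lambda_n^{-1}\sum_{k\le n}\lambda_kx_{k+1/2}.$$
Each player can update their own block of $\bar x_n$. This output needs neither paramonotonicity nor (Q).

**Theorem 3.6 (Merely monotone upper level).** Under Assumption 2.1, let $\mathcal V^{\mathrm u}$ be bounded. If (H2) holds and $\sum_n\lambda_n^2<\infty$, then every sequence generated by (1) satisfies $d(\bar x_n,\mathcal V^{\mathrm u})\to0$.

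*Proof.* Given in Appendix E. ∎

We now drop the last boundedness assumption and obtain convergence to a point.

**Theorem 3.7 (Convergence of the whole sequence).** Under Assumption 2.1 alone, there is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{\lambda\downarrow0}\omega(\lambda)=0$ that has the following property. If (H2) holds and
$$\sum_n\lambda_n\bigl(\lambda_n+\omega(\lambda_n)\bigr)<\infty,\tag{4}$$
then every sequence generated by (1) satisfies:

- (i) $(\xi_n)$ is bounded, and $(\bar x_n)$ converges to a point of $\mathcal V^{\mathrm u}$;
- (ii) if $F$ is paramonotone, then $(\xi_n)$ converges to a point of $\Omega$.

Stepsizes satisfying (H2) and (4) always exist. If $C$, $D$, and $G$ are semialgebraic, then (4) holds whenever $\sum_n\lambda_n^p<\infty$ for all $p>1$, and in particular for $\lambda_n=1/n$. The operator $F$ need not be semialgebraic.

*Proof.* Given in Appendix F. ∎

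**Example 3.8 (Failure of the Attouch–Czarnecki condition).** Take two unconstrained scalar players. Let $K$ be the closed unit disc centered at $(-1,0)$, and put
$$G:=P_K,\qquad F(x):=(x_2,\,1-x_1)+x/\sqrt{1+\|x\|^2}.$$
These operators come from games. Indeed, every continuous monotone $G$ on $\mathbb R^m$ arises from the costs $f_i(x)=\int_0^{x_i}G_i(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_m)\,dt$.

Here $\mathcal V=[0,\infty)\times\{0\}$, the operator $F$ is strictly monotone, and $\mathcal V^{\mathrm u}=\{0\}$. Theorems 3.4, 3.6, and 3.7 apply, whereas Fact 2.3 does not. The condition in [7, Sec. 1.3] requires summability of
$$\sup_y\langle y,-\lambda_nF(0)-G(y)\rangle.$$
Since $\langle y,G(y)\rangle\le\|y\|-y_1$, the point $y=(t^2,-t)$ gives a value of at least $\lambda_nt-\frac12$. So every term with $\lambda_n>0$ is infinite.

### 3.3 Application to Equilibrium Selection via Cycle

Let $m\ge2$, let all $\mathcal H_i$ coincide, and let $f_i^{\mathrm u}(x)=\frac12\|x_i-x_{i-1}\|^2$ with $x_0:=x_m$, as in [17, Sec. 3.3]. Then $F$ is the identity minus the cyclic shift. The shift is a linear isometry, so $F$ is $\frac12$-cocoercive and hence paramonotone. Theorem 3.4(ii)(c) thus applies whenever (Q) holds and $\mathcal V^{\mathrm u}$ is bounded.

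For implicitly given sets $K_i$ we obtain the following. Fact 2.3 would require all the $K_i$ to be bounded.

**Corollary 3.9.** Let $f_i(x)=h_i(x_i)$, where $h_i$ is convex with Lipschitzian gradient and $K_i:=\operatorname{argmin}h_i\ne\varnothing$. Let $C=\mathcal H$ and $D=\mathcal G$. Call $x$ a *cycle* if $x_i=P_{K_i}(x_{i-1})$ for all $i$.

- (i) If at least one $K_i$ is bounded, then under (H1) and (H2) the distance from the primal iterates of (1) to the set of cycles tends to zero.
- (ii) If the $h_i$ are semialgebraic, a cycle exists, and $\lambda_n=1/n$, then these iterates converge to a cycle.

*Proof.* Condition (Q) holds, $\mathcal V=K_1\times\dots\times K_m$, and $\mathcal V^{\mathrm u}$ is the set of cycles. Suppose, say, that $K_1$ is bounded. Brouwer's theorem applied to $P_{K_1}P_{K_m}\cdots P_{K_2}$ gives a cycle. A cycle is a continuous function of its first component, so $\mathcal V^{\mathrm u}$ is bounded. Now (i) follows from Theorem 3.4(ii)(c). Part (ii) follows from Theorem 3.7. ∎

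## 4 Sharpness of the Conditions

### 4.1 Necessity of the Stepsize Conditions

**Theorem 4.1.** Let $\alpha,\gamma\in(0,1)$, and let $(\lambda_n)$ satisfy (H1) and (H2).

- (i) If (H3) fails, there is a two-player instance with the following properties. It satisfies Assumption 2.1 and (Q), $F$ is paramonotone, and $\Omega=\{0\}$. Yet (1) gives $\|x_n\|\to\infty$ whenever $u_1=0$ and $\|x_1\|$ is large enough.
- (ii) If (H3′) fails, the instance can be chosen with $Z=\{0\}$.

*Proof.* Let $C=\mathcal H=\mathbb R^2$, $D=\mathcal G=\mathbb R$, $L=0$, and $\kappa_G=1$. The map $\phi(x):=x/\sqrt{1+\|x\|^2}$ is strictly monotone, $1$-Lipschitzian, and bounded in norm by $1$. Let $J$ be the rotation by a right angle. Put $F:=\nu J+\phi$, where $\nu>0$ is chosen below. Then $F$ is strictly monotone, hence paramonotone, and $F(0)=0$.

In case (i) put $G:=0$ and $\mu_n:=\lambda_n$. In case (ii) put $G:=\phi$ and $\mu_n:=1$. The sets $\Omega$ and $Z$ are then as claimed. Let $\Gamma_n:=\sum_{k\le n}\mu_k$. By hypothesis, there is $c_0>0$ with $\Sigma_n\ge c_0\log\Gamma_n$ for all large $n$. Choose $\nu^2=8/c_0$.

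We have $T(x,0)=(x-\alpha\gamma G(x-\gamma G(x)),0)$. Also $\|(\mathrm{Id}-\lambda_n\nu J)x\|=q_n\|x\|$, where $q_n:=(1+\nu^2\lambda_n^2)^{1/2}$. Since $(\lambda_n)$ is bounded, in both cases there is $c_1$ such that
$$\|x_{n+1}\|\ge q_n\|x_n\|-c_1\mu_n.$$
Let $\Pi_n:=q_1\cdots q_n$. For large $n$ we have $\log q_n\ge\nu^2\lambda_n^2/4$, and so $\Pi_n\ge c_2\Gamma_n^2$ for some $c_2>0$. For large $n$ we also have $\mu_n/\Gamma_n^2\le1/\Gamma_{n-1}-1/\Gamma_n$. Hence $c_3:=\sum_n\mu_n/\Pi_n$ is finite. Dividing the displayed inequality by $\Pi_n$ and summing gives $\|x_{n+1}\|\ge\Pi_n(\|x_1\|-c_1c_3)$. This tends to infinity if $\|x_1\|>c_1c_3$. ∎

Theorems 3.4(ii)(b) and 4.1(ii) settle the boundedness question of [17]. On the class of problems treated there, (1) is always bounded if and only if (H3′) holds.

### 4.2 Insufficiency of the Sum Rule

**Theorem 4.2.** Let $\alpha\in(0,1)$ and $\gamma\in(0,1/3)$. There is a seven-player instance satisfying Assumption 2.1 in which $F=\mathrm{Id}-e$ for a constant vector $e$ and $\mathcal V^{\mathrm u}=\{0\}$. For this instance there are stepsizes $\lambda_n\in\{0,1/n\}$ satisfying (H2) such that (1), started at $\xi_1=0$, gives $\limsup_n\|x_n\|\ge1/4$.

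*Proof.* Given in Appendix G. ∎

Thus (Q) cannot be omitted from Theorem 3.4, and averaging cannot be omitted from Theorem 3.6. Nor can semialgebraicity be omitted from the last part of Theorem 3.7.

## 5 Conclusions

The hybrid steepest descent method solves the upper-level v-GNEP without a bounding ball and without a bounded fixed point set. Under (Q), with a paramonotone upper level and a bounded solution set, (H3) is the exact stepsize requirement. Normalization or cocoercivity removes that requirement. For semialgebraic lower-level games, the stepsize $1/n$ yields convergence to a single selected equilibrium with no boundedness assumption. Averaging covers merely monotone upper levels.

## Appendix A: Known Facts

**Fact A.1 (Variational inequalities).** Let $S$ be nonempty, closed, and convex, and let $F$ be continuous and monotone on the whole space.

- (i) (Minty, see [3]). $F+N_S$ is maximally monotone. A point $x\in S$ solves the variational inequality for $F$ over $S$ if and only if $\langle F(y),x-y\rangle\le0$ for all $y\in S$.
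- (ii) ([11]). Let $F$ be paramonotone and let $x^\star$ be a solution. Then every $x\in S$ with $\langle F(x),x-x^\star\rangle\le0$ is a solution.

**Fact A.2 (Polyhedral convexity).**

- (i) ([21, Thm. 23.8]). If $S_1,S_2$ are closed and convex and $(\operatorname{int}S_1)\cap S_2\ne\varnothing$, then $N_{S_1\cap S_2}=N_{S_1}+N_{S_2}$.
- (ii) ([15], [21, Thm. 19.3]). Let $K$ be a polyhedral cone and $H$ a linear map. Then $H(K)$ is closed. Moreover, there is $c_H$ such that $d(b,K\cap H^{-1}(h))\le c_H\|Hb-h\|$ for all $b\in K$ and $h\in H(K)$.

**Fact A.3 ([3, Lem. 5.31]).** Suppose that nonnegative sequences satisfy $a_{n+1}\le(1+t_n)a_n-b_n+e_n$, where $(t_n)$ and $(e_n)$ are summable. Then $(a_n)$ converges and $(b_n)$ is summable.

**Fact A.4 (Semialgebraic functions [6, Chap. 2]).** Sets defined by first-order formulas from semialgebraic data are semialgebraic. If $\omega:(0,\infty)\to[0,\infty)$ is semialgebraic and tends to $0$ at $0$, then $\omega(\lambda)=O(\lambda^\theta)$ as $\lambda\downarrow0$ for some $\theta>0$.

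## Appendix B: Proof of Proposition 3.2

Put $\hat Lx:=(x,Lx)$ and $\hat p:=\hat L\hat x$. Let $Y$ be the subspace parallel to $\operatorname{aff}S_1$. Replace $S_1$ by $S_1+Y^\perp$ and $S_2$ by $S_2\cap\operatorname{aff}S_1$. This preserves $S_1\cap S_2$. So we may assume that $S_1$ contains the closed ball of some radius $\rho>0$ about $\hat p$.

Write $y_k=(x_k,w_k)$ and $v_k=(v_k^1,v_k^2)$. Pass to a subsequence with $x_k\to\bar x$. The inclusion $v_k\in My_k$ says that
$$n_k:=(v_k^1-G(x_k)-L^*w_k,\ w_k)\in N_{C\times D}(p_k),\qquad p_k:=(x_k,\ Lx_k+v_k^2).$$
We have $p_k\to\bar p:=\hat L\bar x\in C\times D$ and $\hat L^*n_k\to-G(\bar x)$.

By Fact A.2(i), $n_k=a_k+b_k$ with $a_k\in N_{S_1}(p_k)$ and $b_k\in N_{S_2}(p_k)$. For large $k$, every constraint of $S_2$ that is active at $p_k$ is active at $\bar p$. Hence $b_k$ lies in the fixed polyhedral cone $K:=N_{S_2}(\bar p)$, and in particular $\langle b_k,\bar p-\hat p\rangle\ge0$. The ball in $S_1$ gives $\langle a_k,p_k-\hat p\rangle\ge\rho\|a_k\|$. Therefore
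$$(\rho-\|p_k-\bar p\|)\|a_k\|\le\langle a_k+b_k,\bar p-\hat p\rangle=\langle\hat L^*n_k,\bar x-\hat x\rangle.$$
The right side is bounded. Along a further subsequence, $a_k\to a\in N_{S_1}(\bar p)$.

It follows that $\hat L^*b_k\to h:=-G(\bar x)-\hat L^*a$. By Fact A.2(ii), there are $b_k'\in K$ with $\hat L^*b_k'=h$ and $b_k'-b_k\to0$. Put $n_k':=a+b_k'$. Then
$$n_k'\in N_C(\bar x)\times N_D(L\bar x),\qquad\hat L^*n_k'=-G(\bar x),\qquad n_k'-n_k\to0.$$
Let $w_k'$ be the second component of $n_k'$. Then $\zeta_k:=(\bar x,w_k')$ belongs to $Z$, and $y_k-\zeta_k\to0$. ∎

## Appendix C: Proof of Proposition 3.3

Let $b:=\max_{x\in\mathcal V^{\mathrm u}}\|F(x)\|$. For $z=P_\Omega\xi$, monotonicity and $\|T\xi-z\|\le\|\xi-z\|$ give
$$\langle\widetilde F(T\xi),T\xi-z\rangle\ge\langle\widetilde F(z),T\xi-z\rangle\ge-b\,d(\xi,\Omega).\tag{5}$$

**Rescaling.** Let $\varepsilon>0$. Consider any sequence $(\xi_k)$ in $\mathcal X$ such that, with $z_k:=P_\Omega\xi_k$,
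$$\delta_k:=d(\xi_k,\Omega)\ge\varepsilon\quad\text{and}\quad\Delta_{z_k}(\xi_k)/\delta_k\to0.\tag{6}$$
Let $y_k,v_k$ be associated with $\xi_k$ as in Lemma 3.1. Put $\theta_k:=\varepsilon/\delta_k\in(0,1]$ and
$$\xi_k':=z_k+\theta_k(\xi_k-z_k),\qquad y_k':=z_k+\theta_k(y_k-z_k),\qquad t_k':=z_k+\theta_k(T\xi_k-z_k).$$
Then $P_\Omega\xi_k'=z_k$, so $d(\xi_k',\Omega)=\varepsilon$. Since $\theta_k\Delta_{z_k}(\xi_k)\to0$ and $\theta_k^2\le\theta_k$, Lemma 3.1 gives
$$\theta_k\langle v_k,y_k-z_k\rangle\to0,\qquad\theta_kv_k\to0,\qquad\xi_k'-y_k'\to0,\qquad t_k'-y_k'\to0.$$

We now move back to the graph of $M$, by a computation familiar from enlargements of monotone operators [9]. Let $y_k'':=(\mathrm{Id}+M)^{-1}y_k'$ and $v_k'':=y_k'-y_k''\in My_k''$. By monotonicity,
$$\begin{aligned}0&\le\theta_k\langle v_k''-v_k,y_k''-y_k\rangle+(1-\theta_k)\langle v_k'',y_k''-z_k\rangle\\&=-\|v_k''\|^2+\langle\theta_kv_k,v_k''\rangle+\theta_k(1-\theta_k)\langle v_k,y_k-z_k\rangle.\end{aligned}$$
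Hence $v_k''\to0$. The sequence $(Qy_k'')$ is bounded, because $Qz_k\in\mathcal V^{\mathrm u}$ and $\|y_k''-z_k\|\to\varepsilon$. Apply Proposition 3.2 to $(y_k'',v_k'')$. Along a subsequence, we obtain $\bar x\in\mathcal V$ and $\zeta_k\in Z$ with
$$Q\zeta_k=\bar x,\qquad Qt_k'\to\bar x,\qquad d(\zeta_k,\Omega)\to\varepsilon.\tag{7}$$

**Proof of (i).** Suppose the claim fails for some $\varepsilon$. Since $W(\xi,0)\ge0$, there are $\xi_k$ with $\delta_k\ge\varepsilon$ and $\lambda_k\in(0,1/k]$ such that
$$\Delta_{z_k}(\xi_k)/\lambda_k+2\langle\widetilde F(T\xi_k),T\xi_k-z_k\rangle<\delta_k/k.$$
By (5), $\Delta_{z_k}(\xi_k)/\delta_k\le(2b+1)\lambda_k$. So (6) holds, and we may assume (7). Monotonicity of $\widetilde F$ along the segment from $z_k$ to $T\xi_k$ yields
$$\langle\widetilde F(t_k'),t_k'-z_k\rangle\le\theta_k\langle\widetilde F(T\xi_k),T\xi_k-z_k\rangle\le\varepsilon/(2k).$$
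Along a further subsequence, $Qz_k\to x^\star\in\mathcal V^{\mathrm u}$. In the limit, $\langle F(\bar x),\bar x-x^\star\rangle\le0$. Fact A.1(ii) gives $\bar x\in\mathcal V^{\mathrm u}$. Hence $\zeta_k\in\Omega$, which contradicts (7).

**Proof of (ii).** Let $R:=1+\max_{\zeta\in Z}d(\zeta,\Omega)$. For $\varepsilon=R$, (7) is impossible, and hence so is (6). So there is $\rho>0$ such that $\Delta_{P_\Omega\xi}(\xi)\ge\rho\,d(\xi,\Omega)$ whenever $d(\xi,\Omega)\ge R$. By (5), the claim holds with $\eta:=\rho/(1+2b)$. ∎

## Appendix D: Proof of Theorem 3.4

Put $\delta_n:=d(\xi_n,\Omega)$, $z_n:=P_\Omega\xi_n$, $W_n:=W(\xi_n,\lambda_n)$, and $s_n:=\lambda_n\|F(x_{n+1/2})\|$. Let $b$ be as in Appendix C. From $\delta_{n+1}\le\|\xi_{n+1}-z_n\|$ and $\|T\xi_n-z_n\|\le\delta_n$ we get
$$\delta_{n+1}^2\le\delta_n^2-W_n+s_n^2,\qquad\delta_{n+1}\le\delta_n+s_n,\qquad s_n\le\lambda_n(b+\kappa\delta_n).\tag{8}$$
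If $\delta_n>0$, the first inequality and concavity of the square root give
$$\delta_{n+1}\le\delta_n-(W_n-s_n^2)/(2\delta_n).\tag{9}$$

**Proof of (i).** By (8), $s_n\to0$ whenever $(\delta_n)$ is bounded. This proves necessity.

Conversely, let $s_n\to0$. We separate the iterates near $\Omega$ from the others, as in [10, 23]. Fix $\varepsilon>0$ and take $\eta$ from Proposition 3.3(i). Choose $N$ such that, for $n\ge N$,
$$\lambda_n\le\eta,\qquad s_n\le\varepsilon,\qquad s_n(b/\varepsilon+\kappa)\le\eta/2.$$
If $n\ge N$ and $\delta_n\ge\varepsilon$, then $s_n^2\le s_n\lambda_n(b/\varepsilon+\kappa)\delta_n\le\eta\lambda_n\delta_n/2$. Thus (8) and (9) give, for $n\ge N$,
$$\delta_{n+1}\le\begin{cases}\delta_n-\eta\lambda_n/4&\text{if }\delta_n\ge\varepsilon,\\2\varepsilon&\text{if }\delta_n<\varepsilon.\end{cases}$$
So $(\delta_n)$ is bounded, and this conclusion does not use (H2). By (H2), $\delta_n<\varepsilon$ for some $n\ge N$. From that index on, $\delta_n\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $\delta_n\to0$. Finally, $d(x_n,\mathcal V^{\mathrm u})\le\delta_n$.

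**Proof of (ii).** By (i) and (8), it suffices to show that $(\delta_n)$ is bounded.

*Cases (a) and (b).* In case (a), put $R:=1$ and $\mu_n:=\lambda_n$. In case (b), take $R$ from Proposition 3.3(ii) and put $\mu_n:=1$. Let $\tau:=(b+\kappa)^2/2$. By Proposition 3.3, (8), and (9), there is $\eta>0$ such that, for all large $n$,
$$\delta_n\ge R\ \Longrightarrow\ \delta_{n+1}\le(1+\tau\lambda_n^2)\delta_n-\eta\mu_n/2.\tag{10}$$
Suppose that $\delta_n\ge R$ for all large $n$. Then, for all large $n$,
$$e^{-\tau\Sigma_n}\delta_{n+1}\le e^{-\tau\Sigma_{n-1}}\delta_n-\tfrac\eta2\mu_ne^{-\tau\Sigma_n},$$
so $\sum_n\mu_ne^{-\tau\Sigma_n}<\infty$. Let $\Gamma_n:=\sum_{k\le n}\mu_k$, which tends to infinity. By (H3) or (H3′), respectively,
$$\sum_{k\le n}\mu_ke^{-\tau\Sigma_k}\ge\Gamma_ne^{-\tau\Sigma_n}\ge\sqrt{\Gamma_n}$$
for infinitely many $n$. This is a contradiction. Hence $\delta_n<R$ infinitely often.

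For large $n$, the bound $\delta_n\le2R$ implies $\delta_{n+1}\le2R$. If $\delta_n<R$, this follows from (8). Otherwise it follows from (10), because $2R\tau\lambda_n^2\le\eta\mu_n/2$ for large $n$. Thus $(\delta_n)$ is bounded.

*Case (c).* Let $F$ be $\beta$-cocoercive, and put $g_n:=\langle\widetilde F(T\xi_n),T\xi_n-z_n\rangle$. Then
$$\|F(x_{n+1/2})\|^2\le2b^2+2\|F(x_{n+1/2})-F(Qz_n)\|^2\le2b^2+\tfrac2\beta(g_n+b\delta_n).$$
Since $2\lambda_ng_n\le W_n$, we obtain
$$s_n^2\le(\lambda_n/\beta)W_n+2\lambda_n^2(b^2+b\delta_n/\beta).$$
For large $n$ with $\delta_n\ge1$, Proposition 3.3(i) gives $W_n\ge\eta\lambda_n\delta_n$. Each of the two terms above is then at most $W_n/2$. By (8), $\delta_{n+1}\le\max\{\delta_n,2\}$ for all large $n$.

**Proof of (iii).** The normalization is the usual one of subgradient methods; see [4] for its use with paramonotone operators. The normalized sequence obeys (1) with the stepsizes $\lambda_n':=\lambda_n/\max\{1,\|F(x_{n+1/2})\|\}$. Both $\lambda_n'$ and $\lambda_n'\|F(x_{n+1/2})\|$ are at most $\lambda_n$, so both tend to zero. By the proof of (i), $(\delta_n)$ is bounded. Hence $(F(x_{n+1/2}))$ is bounded, and $(\lambda_n')$ satisfies (H2). Now (i) applies. ∎

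## Appendix E: Proof of Theorem 3.6

For $z\in Z$, put $E_n:=\|\xi_n-z\|^2$. With $s_n$ as in Appendix D, (1) gives
$$E_{n+1}=E_n-\Delta_z(\xi_n)-2\lambda_n\langle\widetilde F(T\xi_n),T\xi_n-z\rangle+s_n^2,\qquad s_n^2\le2\lambda_n^2\bigl(\|\widetilde F(z)\|^2+\kappa^2E_n\bigr).\tag{11}$$

**Step 1: an affine description of $\mathcal V^{\mathrm u}$.** Let $\mathcal A$ be the family of functions
$$h(x)=\langle F(Qz),x-Qz\rangle+t\langle a^*,x-a\rangle,$$
where $z\in Z$, $t\ge0$, $a\in\mathfrak C$, and $a^*\in(G+N_{\mathfrak C})(a)$. By maximal monotonicity, $x\in\mathcal V$ if and only if $\langle a^*,x-a\rangle\le0$ for all such $(a,a^*)$. Taking $t\to\infty$ and $t=0$, and using Fact A.1(i), we get
$$\mathcal V^{\mathrm u}=\{x\mid(\forall h\in\mathcal A)\ h(x)\le0\}.$$

Suppose that a sequence $(p_n)$ satisfies $\limsup_nh(p_n)\le0$ for each $h\in\mathcal A$. We claim that it is bounded and that $d(p_n,\mathcal V^{\mathrm u})\to0$. If it were unbounded, a subsequence would satisfy $\|p_n\|\to\infty$ and $p_n/\|p_n\|\to r$. Then $\langle\nabla h,r\rangle\le0$ for all $h\in\mathcal A$, so $\mathcal V^{\mathrm u}$ would contain a ray. Thus $(p_n)$ is bounded. All its cluster points lie in $\mathcal V^{\mathrm u}$, which proves the claim.

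**Step 2: a recursion for each $h$.** Fix $h\in\mathcal A$, with data $z,t,a,a^*$. By Assumption 2.1(a), there is $\hat a=(a,w)$ with $(a^*,0)\in M\hat a$. In the notation of Lemma 3.1, monotonicity of $M$ gives
$$\langle v,y-z\rangle\ge\langle a^*,Qy-a\rangle+\langle v,\hat a-z\rangle\ge\langle a^*,QT\xi-a\rangle-c_0\|\xi-y\|,$$
where $c_0:=\|a^*\|+2\|\hat a-z\|/\gamma$. If $0\le t\lambda\le\alpha\gamma$, then (2) and completing the square yield
$$\Delta_z(\xi)\ge2t\lambda\langle v,y-z\rangle+c\|\xi-y\|^2\ge2t\lambda\langle a^*,QT\xi-a\rangle-(t\lambda c_0)^2/c.$$
Insert this in (11) and use monotonicity of $F$. We get
$$E_{n+1}\le(1+2\kappa^2\lambda_n^2)E_n-2\lambda_nh(x_{n+1/2})+e_n\tag{12}$$
for a summable sequence $e_n\ge0$. The finitely many indices with $t\lambda_n>\alpha\gamma$ are absorbed into $(e_n)$.

**Step 3: summation.** The numbers $\pi_n:=\prod_{k\le n}(1+2\kappa^2\lambda_k^2)^{-1}$ decrease to a positive limit. Put
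$$\tilde\Lambda_n:=\sum_{k\le n}\pi_k\lambda_k\to\infty,\qquad\tilde x_n:=\tilde\Lambda_n^{-1}\sum_{k\le n}\pi_k\lambda_kx_{k+1/2}.$$
These do not depend on $h$. Multiplying (12) by $\pi_n$ and summing gives
$$\pi_nE_{n+1}+2\tilde\Lambda_nh(\tilde x_n)\le E_1+\textstyle\sum_ke_k.$$
Hence $\limsup_nh(\tilde x_n)\le0$ for every $h$, and $(\tilde x_n)$ is bounded by Step 1. The same inequality then gives $E_{n+1}=O(1+\Lambda_n)$.

By dominated convergence, $\Lambda_n^{-1}\sum_{k\le n}\lambda_k^2E_k\to0$. Summing (12) without weights now yields $\limsup_nh(\bar x_n)\le0$. Step 1 completes the proof. ∎

## Appendix F: Proof of Theorem 3.7

**Step 1: the function $\omega$.** For $z\in\Omega$, set $\omega_z(0):=0$ and
$$\omega_z(\lambda):=\sup_{\xi\in\mathcal X}\frac{2\langle\widetilde F(z),z-T\xi\rangle-\Delta_z(\xi)/(2\lambda)}{1+\|\xi-z\|^2}\qquad(\lambda>0).$$
The numerator is an analogue of the Attouch–Czarnecki gap [1, 7]. The denominator makes the supremum finite. The function $\omega_z$ is nondecreasing, and $0\le\omega_z\le\|\widetilde F(z)\|$.

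Suppose that $\omega_z$ does not tend to $0$ at $0$. Then there are $\varepsilon>0$, $t_k\downarrow0$, and $\zeta_k\in\mathcal X$ with
$$\varepsilon(1+\|\zeta_k-z\|^2)+\Delta_z(\zeta_k)/(2t_k)\le2\langle\widetilde F(z),z-T\zeta_k\rangle\le2\|\widetilde F(z)\|\,\|\zeta_k-z\|.$$
So $(\zeta_k)$ is bounded and $\Delta_z(\zeta_k)\to0$. By Lemma 3.1, any cluster point $\zeta$ lies in $Z$. It satisfies $2\langle\widetilde F(z),z-\zeta\rangle\ge\varepsilon$, which contradicts $z\in\Omega$.

Choose $z^0,\dots,z^\ell\in\Omega$ whose affine hull contains $\Omega$, and put $\omega:=\max_j\omega_{z^j}$.

To obtain stepsizes satisfying (H2) and (4), choose $t_j>0$ with $t_j+\omega(t_j)\le2^{-j}$. Use the value $t_j$ for $\lceil1/t_j\rceil$ consecutive steps.

If $C$, $D$, and $G$ are semialgebraic, then so is $T$. The function $\omega$ involves $F$ only through finitely many constant vectors, so it is semialgebraic too. By Fact A.4, $\omega(\lambda)=O(\lambda^\theta)$ for some $\theta>0$. This proves the assertions about stepsizes.

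**Step 2: boundedness.** Let $z=z^j$. By (11), monotonicity of $F$, and the definition of $\omega$,
$$E_{n+1}\le E_n-\tfrac12\Delta_z(\xi_n)+\lambda_n\omega(\lambda_n)(1+E_n)+2\lambda_n^2\bigl(\|\widetilde F(z)\|^2+\kappa^2E_n\bigr).$$
By (4) and Fact A.3, $\|\xi_n-z^j\|$ converges and $\Delta_{z^j}(\xi_n)\to0$. Consequently, $(\xi_n)$ is bounded, $\xi_n-T\xi_n\to0$, $d(T\xi_n,Z)\to0$, and $\sum_ns_n^2<\infty$.

If $z=\sum_jr_jz^j$ with $\sum_jr_j=1$, then $\|\xi-z\|^2-\sum_jr_j\|\xi-z^j\|^2$ does not depend on $\xi$. Hence $\|\xi_n-z\|$ converges for every $z\in\Omega$. Summing (11) also gives
$$(\forall z\in Z)\qquad\sup_n\sum_{k\le n}\lambda_k\langle\widetilde F(T\xi_k),T\xi_k-z\rangle<\infty.\tag{13}$$

**Step 3: convergence.** We finish with the argument of Opial and Passty [20]. Let $\bar\xi_n:=\Lambda_n^{-1}\sum_{k\le n}\lambda_kT\xi_k$, and let $\zeta$ be a cluster point of $(\bar\xi_n)$. Convexity of $d(\cdot,Z)$ gives $\zeta\in Z$. By (13) and monotonicity, $\langle\widetilde F(z),\zeta-z\rangle\le0$ for all $z\in Z$. So $\zeta\in\Omega$ by Fact A.1(i).

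Let $\zeta'$ be another cluster point. By Step 2, $\langle T\xi_n,\zeta-\zeta'\rangle$ converges, and hence so does $\langle\bar\xi_n,\zeta-\zeta'\rangle$. This forces $\zeta=\zeta'$ and proves (i).

By (13) and (H2), $\liminf_n\langle\widetilde F(T\xi_n),T\xi_n-z^0\rangle\le0$. So $(\xi_n)$ has a cluster point $\zeta\in Z$ with $\langle F(Q\zeta),Q\zeta-Qz^0\rangle\le0$. If $F$ is paramonotone, Fact A.1(ii) gives $\zeta\in\Omega$. Then $\|\xi_n-\zeta\|$ converges, and its limit is zero. This proves (ii). ∎

## Appendix G: Proof of Theorem 4.2

The construction uses a cone whose linear image is closed, although bounded subsets of the image need not have bounded lifts. The gap between the sum rule and its uniform versions is known from [2].

**Step 1: the constraints.** Write $x=(p,q)\in\mathbb R^3\times\mathbb R^4$, with $p=(p_1,p_2,p_3)$ and $q=(q_0,\dots,q_3)$. Write $u=(a,g,h)\in\mathbb R^4\times\mathbb R\times\mathbb R$, with $a=(a_0,\dots,a_3)$, and abbreviate $w:=a_3+g$. Define the closed convex cone
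$$K:=\{u\mid a_1,a_2,h\ge0,\ \ 0\le w\le a_0,\ \ a_1^2\le wa_2,\ \ w^2\le ha_1\}.$$
Let $C:=\mathbb R^7$, $L(p,q):=(q,0,0)$, and $D:=K^\circ$.

The projection of $K$ onto the $a$-coordinates is the closed cone
$$K_0:=\{a\mid a_0,a_1,a_2\ge0,\ a_1^2\le a_0a_2\}.$$
To lift a point $a\in K_0$, take $(w,h)=(a_0,a_0^2/a_1)$ if $a_1>0$, and $(w,h)=(0,0)$ otherwise. It follows that $\mathfrak C=\mathbb R^3\times K_0^\circ$. For $x\in\mathfrak C$,
$$N_{\mathfrak C}(x)=\{0\}\times(K_0\cap q^\perp)=L^*\bigl(K\cap(Lx)^\perp\bigr)=L^*N_D(Lx).$$
So Assumption 2.1(a) holds.

**Step 2: a family of games.** Let $\psi:\mathbb R\to[0,\infty)$ be nondecreasing and $1$-Lipschitzian, with zero set $(-\infty,s^2]$ for some $s\in[0,\frac12]$. Put
$$G(p,q):=\bigl((q_1,\ q_2+\psi(p_2),\ q_3),\ -(1,p_1,p_2,p_3)\bigr),\qquad F(x):=x-((1,0,0),0).$$
The operator $G$ is monotone and $2$-Lipschitzian, and $\|L\|=1$. As in Example 3.8, both operators come from games with seven scalar players.

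At a point of $Z$ we have $q_1=q_3=0$, $q_2=-\psi(p_2)$, $a=(1,p)$, $u\in K$, $q\in K_0^\circ$, and $\langle a,q\rangle=0$. Thus $p_2\ge0$ and $q_0=p_2\psi(p_2)$. Since $(1,0,0,0)\in K_0$, we also have $q_0\le0$. Hence $\psi(p_2)=0$ and $q=0$. The converse inclusion is immediate, so
$$Z=\{(p,0,u)\mid u\in K,\ a=(1,p),\ p_2\le s^2\},\qquad\mathcal V=\{(p,0)\mid p_1\ge0,\ p_1^2\le p_2\le s^2\}.$$
The set $\mathcal V^{\mathrm u}$ consists of the projection of $((1,0,0),0)$ onto $\mathcal V$. The function $(1-t)^2+t^4$ decreases on $[0,\frac12]$, so $\mathcal V^{\mathrm u}=\{((s,s^2,0),0)\}$.

Let $z^0$ be the point whose only nonzero coordinate is $a_0=1$. It lies in $Z$ for every $\psi$.

**Step 3: a conserved quantity.** Let $I(\xi):=p_3+a_3-g$, and write $I=\langle\cdot,k\rangle$. Then $z^0+\mathbb Rk\subset Z$. For all $t\in\mathbb R$,
$$0\le\Delta_{z^0+tk}(\xi)=\Delta_{z^0}(\xi)-2t\langle\xi-T\xi,k\rangle.$$
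Hence $I\circ T=I$. On $Z$ we have $I=3p_3-w$. We use two consequences.

- (A) *If $s>0$, then $I=-1$ on $\Omega$.* Indeed, on $\Omega$ we have $p_3=0$, $s^2\le ws^2$, and $w\le1$.
- (B) *If $I(\xi)<-0.9$, $\|\xi-z^0\|<R$, and $Rs\le0.01$, then $p_3(T^n\xi)<-1/4$ for some $n\ge1$.* By Lemma 3.1, $(T^n\xi)$ stays within distance $R$ of $z^0$ and has a cluster point in $Z$. At that point, $w^2\le ha_1\le Rs\le0.01$. So $3p_3=I+w<-0.8$ there.

**Step 4: the induction.** Write $\xi_n[\psi]$ for the iterates of (1) from $\xi_1=0$. For fixed $n$ and fixed $\lambda_1,\dots,\lambda_{n-1}$, the point $\xi_n[\psi]$ depends continuously on $\psi$ under locally uniform convergence. We construct indices $n_1<n_2<\cdots$, stepsizes, and functions
$$\psi_j(t):=\sum_{i\le j}\varepsilon_i\max\{t-s_i^2,0\},\qquad0<\varepsilon_i\le2^{-i},\quad0<s_{i+1}\le s_i/2.$$
At stage $j$, the stepsizes $\lambda_n$ with $n<n_j$ are fixed, and
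$$p_3(\xi_{n_i}[\psi_j])<-1/4\qquad(2\le i\le j).\tag{14}$$
Start with $n_1=1$ and $s_1=\varepsilon_1=\frac12$.

Given stage $j$, continue provisionally with $\lambda_n=1/n$ for $n\ge n_j$. The game with $\psi_j$ is semialgebraic. By Theorem 3.7(ii) and (A), $I(\xi_n[\psi_j])\to-1$. Choose $m_j>n_j$ such that $I(\xi_{m_j}[\psi_j])<-0.9$ and $\sum_{n_j\le n<m_j}1/n\ge1$. Fix $\lambda_n=1/n$ for $n_j\le n<m_j$.

Choose $R>\|\xi_{m_j}[\psi_j]-z^0\|$, and put $s_{j+1}:=\min\{s_j/2,\,0.01/R\}$. Take $\varepsilon_{j+1}\in(0,2^{-j-1}]$ so small that (14) and the two strict inequalities at $m_j$ remain true with $\psi_{j+1}$ in place of $\psi_j$. Now use zero stepsizes from index $m_j$ on. By (B), there is $n_{j+1}>m_j$ with $p_3(\xi_{n_{j+1}}[\psi_{j+1}])<-1/4$. Fix $\lambda_n=0$ for $m_j\le n<n_{j+1}$. This completes stage $j+1$.

The resulting stepsizes satisfy (H2). The functions $\psi_j$ converge locally uniformly to a function $\psi$ as in Step 2, with $s=0$. For this game, $\mathcal V^{\mathrm u}=\{0\}$. Letting $j\to\infty$ in (14) gives $p_3(\xi_{n_i}[\psi])\le-1/4$ for all $i\ge2$. ∎
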